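\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Dichotomy for Complete Runtime Monitoring and Repair\\
of Supermartingale Certificates}
\author{Claude}
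\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betting monitors for supermartingale certificates control false alarms
without a model of the deployed system, but their power relies on
regularity of the sim-to-real gap. We determine exactly which regularity
suffices for all certificates. We work in discrete time with bounded
scores. The gap in the drift ranges over an arbitrary Borel-parametrised
family of bounded functions of state features, some of which may carry
process noise. Call the family \emph{thin} if it is separable on every
countable set of feature cells. If it is thin, then for every certificate
one betting monitor almost surely detects every persistent violation,
without recurrence or mixing, at an asymptotic rate that is optimal for
$\pm1$ scores. Otherwise, for a certificate on a random walk, a random
deployment violates the condition persistently while its run is
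arbitrarily close in total variation to that of a valid system. When no
noise is assumed, there are exactly two obstructions, an unknown threshold
and an unknown password, and the same criterion governs repair. Suppose
that at each state one of finitely many controllers meets the condition
with a uniform margin. For thin families, an alarm-driven supervisor almost
surely commits only finitely many violations. For every other family, there
is an instance in which no supervisor can ensure termination. Our monitors
are measurable but need not be computable.
\end{abstract}

\section{Introduction}

A supermartingale certificate proves a temporal property of a stochastic
system from an inequality about one step: a known function of the state
must not grow, in expectation, by more than a given allowance
\citep{chakarov,prajna,abate}. The inequality is verified on a model, and
the deployed system may break it. \citet{source} showed how to watch for
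this at runtime. Their monitor bets on the increments of the certificate
and raises an alarm when its wealth becomes large. Its false-alarm bound
holds whatever the deployed dynamics are.

A monitor that never alarms also satisfies that bound, so its value depends
on what it detects. The detection guarantee of \citet{source} concerns a
block of consecutive violations on which some expert bets throughout. Their
experiments exhibit a harder case, in which violations are interleaved with
steps that have slack. The monitor must then predict which steps are worth
a bet, and it does so by guessing that the drift is regular in space or
time. They observe that no scale of regularity is best on all benchmarks,
and they leave the use of alarms for repair as future work.

What must be known about the sim-to-real gap for a monitor to catch every
persistent violation, and for its alarms to lead to a repair? We answer
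this with a necessary and sufficient condition. Prior knowledge is modelled
as a family $\cG$ of possible gaps between the deployed and the nominal
drift. Apart from bounded scores and optional process noise, the deployed
dynamics are unrestricted, and a run may never revisit a state. The
condition on $\cG$, which we call thinness, has the form of a separability
condition from Banach space theory. It differs from smoothness in both
directions. Some families of discontinuous gaps are thin, while the family
$\cos(\theta z)$ on the real line is not.

We make three contributions, all for discrete time, bounded scores and
Borel-parametrised families of bounded gaps. First, we prove a dichotomy
(Theorem~\ref{thm:main}). For thin $\cG$, every certificate has a complete
betting monitor, whose asymptotic rate cannot be improved for $\pm1$ scores
even by a monitor that knows the dynamics. For all other $\cG$, there is a
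certificate for which no sound monitor, betting or not, has worst-case
power above its false-alarm level. Second, when no noise is assumed, we
show that every family that is not thin contains one of two explicit
patterns (Theorem~\ref{thm:basis}). Third, in the same setting, we show
that thinness also characterises repair by switching among finitely many
controllers, given that one of them meets the condition with a uniform
margin at each state (Theorem~\ref{thm:repair}). The positive results are
asymptotic, with constants that depend on the run.

\section{Complete monitoring of supermartingale certificates}

\paragraph{Certificate}
Let $(X_n)_{n\ge0}$ be a time-homogeneous Markov process on a standard Borel
space $\cX$, with natural filtration $(\cF_n)$. An expected-decrease
condition is given by a Borel domain $\cS\subseteq\cX$, a Borel certificate
$f\colon\cX\to\RR$ and a Borel allowance $l\colon\cX\to\RR$. Given a Borel
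normaliser $B\colon\cX\to[1,\infty)$, the \emph{score} and its conditional
mean are
\[
 W_n\coloneqq\one_\cS(X_n)\frac{f(X_{n+1})-f(X_n)-l(X_n)}{B(X_n)},
 \qquad \mu_n\coloneqq\EE[W_n\mid\cF_n].
\]
We assume $|W_n|\le1$ for every process considered. Step $n$ is a
\emph{violation} if $\mu_n>0$. The process is \emph{valid} if almost surely
no step is a violation. We write $x^+\coloneqq\max\{x,0\}$.

\paragraph{Monitor}
A \emph{monitor} is a stopping time $\tau$, possibly randomised. It is
\emph{sound at level $\delta$} if $\PP(\tau<\infty)\le\delta$ for every
valid Markov process. A \emph{betting monitor} has countably many experts
$e$, with positive weights $w_e$ summing to one and $\cF_n$-measurable
stakes $\lambda^e_n\in[0,1]$. Its wealth and alarm time are
\[
 M_n\coloneqq\sum_e w_e\prod_{k<n}(1+\lambda^e_kW_k),
 \qquad \tau_\delta\coloneqq\inf\{n:M_n\ge1/\delta\}.
\]
We allow universally measurable stakes and complete the filtration
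accordingly. The wealth frozen at the first violation is a nonnegative
supermartingale. Hence, as shown by \citet{source}, Ville's inequality gives
\begin{equation}\label{eq:sound}
 \PP(\tau_\delta<\infty\text{ and }\mu_k\le0\text{ for all }k<\tau_\delta)
 \le\delta .
\end{equation}
This holds for any adapted scores in $[-1,1]$, and it implies soundness.

\paragraph{Hypothesis}
Features take values in $\cV\times\RR^d$, where $\cV$ is a Polish space and
$d\ge0$. The $d$ real coordinates are those known to carry process noise. A
\emph{hypothesis} is a family $\cG=\{g_\theta:\theta\in\Theta\}$ of
functions $\cV\times\RR^d\to[-1,1]$, where $\Theta$ is a nonempty standard
Borel space and $g_\theta(v,u)$ is jointly Borel in $(\theta,v,u)$.

An \emph{instance} consists of $(\cX,\cS,f,l,B)$, a Borel nominal drift
$\Delta\colon\cX\to\RR$, and a Borel feature map
$\phi\colon\cX\to\cV\times\RR^d$, which may be the identity. Write
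$(V_n,U_n)\coloneqq\phi(X_n)$. A \emph{deployment} is a Markov process with
the following properties.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item For some $g\in\cG$ and all $n$, almost surely on $\{X_n\in\cS\}$,
\[
 \EE[f(X_{n+1})-f(X_n)\mid\cF_n]=\Delta(X_n)+g(V_n,U_n).
\]
\item If $d\ge1$, there is $K<\infty$ such that for all $n\ge1$, given
$\cF_{n-1}$ and $V_n$, the vector $U_n$ has density at most $K$ and total
variance at most $K$.
\end{enumerate}
The monitor knows the instance and $\cG$, but neither $g$ nor $K$. The case
$d=0$ makes no assumption about noise, so it covers noisy and noise-free
features alike.

\paragraph{Problem Statement}
A run violates the condition \emph{persistently} if
$\limsup_n n^{-1}\sum_{k<n}\mu_k^+>0$. A monitor is \emph{complete} if, for
every deployment, it almost surely alarms on these runs. We ask for which
hypotheses every instance has a sound and complete monitor. As in
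\citet{source}, regularity is used only for power. Soundness is required
for all valid processes, including those outside the hypothesis.

\paragraph{Challenge}
Uncertainty about where violations occur can look exactly like noise.

\begin{example}[A search for a switching point]\label{ex:search}
A system with state $(z,y)$ locates an unknown $\theta\in(0,1)$ by
bisection. It starts at $z_0=1/2$, and at step $n$ it moves $z$ by
$2^{-n-2}$ towards $\theta$. The counter $y$ moves by $\pm1$. It moves up
with probability $3/4$ if $z<\theta$, and with probability $1/4$ otherwise.
Take $f=y$, $l=\Delta=0$ and $B=1$, so that
$g_\theta(z)=\frac12-\one\{z\ge\theta\}$. If $\theta$ is uniform, the
comparisons are independent fair bits, and half of the steps have
$\mu_n=1/2$. However, the run has exactly the law of the system that
replaces each comparison by a coin flip. That system is Markov, because $z$
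determines the step size, and it is valid. Thus a sound monitor detects the
violations with probability at most $\delta$.
\end{example}

\section{Complete monitoring as prediction and betting}

We first identify the hypotheses under which countably many rules suffice
to predict the gap along every run. We then turn predictions into bets, and
show that every other hypothesis hides violations as in
Example~\ref{ex:search}. All proofs are in the appendix.

\subsection{Prediction schemes}

A \emph{cell} is a pair $c=(v,k)\in\cC\coloneqq\cV\times\ZZ^d$. The
restriction of $g_\theta$ to this cell is
\[
 \Gamma_\theta(c)\coloneqq g_\theta(v,k+\cdot)\in L^1([0,1)^d).
\]
For $d=0$, a cell is a single feature and $L^1$ is the real line.

\begin{definition}[Thin hypothesis]
The hypothesis $\cG$ is \emph{thin} if, for every countable
$D\subseteq\cC$, it is separable in the pseudometric
$\|g_\theta-g_{\theta'}\|_D\coloneqq
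\sup_{c\in D}\|\Gamma_\theta(c)-\Gamma_{\theta'}(c)\|_1$.
\end{definition}

Fix a countable set $E$ of Borel functions $[0,1)^d\to[-1,1]$ that contains
$0$ and is $L^1$-dense among all such functions. A \emph{predictor} $\pi$ is
a sequence of universally measurable maps $\pi_n\colon\cC^{n+1}\to E$.

\begin{lemma}[Countably many predictors]\label{lem:predict}
If $\cG$ is thin, there is a countable set $\cP$ of predictors with the
following property. For every $\theta$, every sequence $(c_n)$ of cells and
every $\alpha>0$, some $\pi\in\cP$ satisfies
\[
 \|\pi_n(c_0,\dots,c_n)-\Gamma_\theta(c_n)\|_1\le\alpha
 \quad\text{for all large }n.
\]
Each predictor stores finitely many cells, after which its output is a
fixed function of the current cell.
\end{lemma}

Thinness supplies a dense set for each sequence of cells, but that set may
depend on the future of the sequence. The lemma removes this dependence.
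Its predictors never read the scores, so they are unaffected by score noise.

\subsection{Betting on predictions}

Let $(m^\pi_n)_n$, with $\pi$ ranging over a countable set, be adapted
predictions of $\mu_n$. For each $\pi$ and each rational $r\in(0,1/2]$, we
fund two experts, with stakes
\begin{equation}\label{eq:stakes}
 \min\{(m^\pi_n)^+,\,1-r\}
 \qquad\text{and}\qquad
 r\,\one\{m^\pi_n\ge3r\}.
\end{equation}
The first aims at the best growth rate. The second stays out until it
predicts a clear violation. Define
$N_n(\eps)\coloneqq|\{k<n:\mu_k\ge\eps\}|$ and
\[
 I(\mu)\coloneqq\frac{1+\mu^+}{2}\log(1+\mu^+)
 +\frac{1-\mu^+}{2}\log(1-\mu^+)\ \ge\ \frac{(\mu^+)^2}{2}.
\]

\begin{lemma}[Wealth growth]\label{lem:growth}
For any adapted scores in $[-1,1]$, the monitor with
stakes~\eqref{eq:stakes} almost surely satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\inf_\pi\limsup_n n^{-1}\sum_{k<n}|m^\pi_k-\mu_k|=0$, then
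\begin{equation}\label{eq:rate}
 \log M_n\ge\sum_{k<n}I(\mu_k)-o(n).
\end{equation}
\item If $\inf_\pi\limsup_n|m^\pi_n-\mu_n|=0$, then for every
$\eps\in(0,1]$ there is a finite random $C$ such that
\begin{equation}\label{eq:count}
 \log M_n\ge\frac{\eps^2}{50}N_n(\eps)-C\quad\text{for all }n.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\cG$ be a hypothesis.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item If $\cG$ is thin, every instance has a betting monitor that
satisfies~\eqref{eq:rate} almost surely under every deployment. This
monitor is sound and complete at every level $\delta$. If $d=0$, it also
satisfies~\eqref{eq:count}.
\item If $\cG$ is not thin, there are $\rho>0$ and an instance, in which
$f$ moves by $\pm1$, with the following property. For every $\eta>0$, there
is a random deployment such that
$\liminf_n n^{-1}\sum_{k<n}\mu_k^+\ge\rho$ almost surely, while the law of
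its run is within total variation distance $\eta$ of that of a valid Markov
process. Here $\mu_k$ is computed under the deployment that was drawn. If
$d=0$, the allowance $l$ can be taken constant.
\end{enumerate}
\end{theorem}

In case (II), every monitor that is sound at level $\delta$ alarms with
probability at most $\delta+\eta$ on some deployment that almost surely
violates the condition persistently. Hence, if every instance has a sound
and complete monitor of any kind, then every instance has one of the
betting form.

\paragraph{Detection delay}
If $I_*\coloneqq\liminf_n n^{-1}\sum_{k<n}I(\mu_k)>0$,
then~\eqref{eq:rate} gives $\tau_\delta\le(1+o(1))\log(1/\delta)/I_*$ as
$\delta\to0$. For $d=0$, inequality~\eqref{eq:count} allows at most
$50\eps^{-2}(\log(1/\delta)+C)$ violations of size $\eps$ before the step
that triggers the alarm. This holds however sparsely they occur.

\paragraph{Optimality}
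The rate in~\eqref{eq:rate} cannot be improved in general. Let a deployment
have kernel $P$, scores $w(x,x')\in\{-1,1\}$ on $\cS$, and expected scores
$\mu(x)<1$. Then $P(x,\mathrm dx')/(1+\mu(x)^+w(x,x'))$ is a valid Markov
kernel, with respect to which the deployment has likelihood ratio
$\Lambda_n=\prod_{k<n}(1+\mu_k^+W_k)$. By a change of measure, every sound
monitor satisfies $\PP(\tau<\infty,\ \Lambda_\tau\le L)\le L\delta$ for all
$L>0$, even if it is designed for this deployment. Moreover,
$\log\Lambda_n=\sum_{k<n}I(\mu_k)+o(n)$ almost surely, because the
increments of $\log\Lambda_n$ have bounded conditional variance.

\subsection{Two obstructions}

Let $d=0$. We write $s\prec\beta$ if the binary word $s$ is a prefix of
$\beta\in\{0,1\}^\NN$.

The hypothesis contains a \emph{threshold} if there are reals $a<b$ and
features $v_q$, indexed by the dyadic rationals in $(0,1)$, such that for
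every non-dyadic $r\in(0,1)$ some $g\in\cG$ satisfies
\[
 g(v_q)\ge b\ \text{ for }q<r,\qquad g(v_q)\le a\ \text{ for }q>r.
\]
It contains a \emph{password} if there are reals $a<b$ and features $v_s$,
indexed by the nonempty binary words, such that for every $\beta$ some
$g\in\cG$ satisfies
\[
 g(v_s)\ge b\ \text{ for }s\prec\beta,\qquad
 g(v_s)\le a\ \text{ for }s\not\prec\beta,
\]
or if the same holds for $-\cG$. In the first pattern, the drift switches
at an unknown real number. In the second, it changes only on the prefixes
of an unknown infinite word.

\begin{theorem}\label{thm:basis}
For $d=0$, a hypothesis is thin if and only if it contains neither a
threshold nor a password.
\end{theorem}

\section{Repair from alarms}

Violations that no monitor can see might seem harmless. We show that the
same obstructions defeat any attempt to choose among controllers, and that
in their absence alarms suffice for repair. Throughout this section, $d=0$.

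\paragraph{Controllers}
A \emph{controlled instance} has finitely many controllers $j$, each with
its own nominal drift $\Delta_j$ and feature map $\phi_j$. A deployment
assigns to each $j$ a Markov kernel that satisfies (H1) with its own gap
$g_j\in\cG$ and has scores in $[-1,1]$. This is required on a Borel set $R$
that contains the initial state and that no kernel leaves. Let $\mu(x,j)$ be
the expected score of controller $j$ at $x$. The deployment is
\emph{repairable} if, for some unknown $\gamma>0$,
\[
 \min_j\mu(x,j)\le-\gamma\qquad\text{for all }x\in\cS\cap R.
\]
The good controller may differ from state to state. A \emph{supervisor}
selects a controller $J_n$ from the observed history.

\paragraph{Supervisor}
A \emph{guess} $\pi=(\pi^j)_j$ assigns a predictor from
Lemma~\ref{lem:predict} to each controller. The predictor $\pi^j$ reads
$\phi_j(X_0),\dots,\phi_j(X_n)$, and we set
\[
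 m^\pi_n(j)\coloneqq\one_\cS(X_n)\,
 \frac{\Delta_j(X_n)+\pi^j_n-l(X_n)}{B(X_n)}.
\]
List the pairs $(\pi,\zeta)$ with $\zeta\in(0,1]$ rational so that each
occurs infinitely often. In phase $i\ge1$, the supervisor takes the $i$-th
pair $(\pi,\zeta)$ and selects the least $j$ that minimises $m^\pi_n(j)$. It
runs a fresh monitor at level $2^{-i}$ on the tightened scores
\[
 W'_n\coloneqq\one_\cS(X_n)(W_n+\zeta)/2 .
\]
This monitor uses the stakes~\eqref{eq:stakes} for the predictions
$\one_\cS(X_n)(m^{\pi'}_n(J_n)+\zeta)/2$, where $\pi'$ ranges over all
guesses. An alarm starts the next phase.

\paragraph{Guarantees}
Call a Borel set $\Phi$ of runs a \emph{certified long-run property} if it
is preserved by adding finite prefixes and holds almost surely, from every
state of $R$, under every policy that only uses controllers with
$\mu(x,j)\le0$. Termination under a ranking supermartingale and recurrence
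under a Foster--Lyapunov function are examples.

\begin{theorem}\label{thm:repair}
Let $\cG$ be a hypothesis with $d=0$.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item If $\cG$ is thin, then in every controlled instance and every
repairable deployment, the supervisor almost surely has finitely many
phases and commits finitely many violations. Every certified long-run
property holds almost surely.
\item If $\cG$ is not thin, there is an instance with two controllers and a
family of repairable deployments, in each of which $f$ is a ranking
supermartingale for some memoryless policy. For every $\eta>0$, there is an
initial state from which every supervisor, possibly randomised, terminates
with probability at most $\eta$ in some deployment of the family.
\end{enumerate}
\end{theorem}

Part (I) does not restore safety properties, since finitely many
violations can already falsify them.

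\section{Applications}

Table~\ref{tab:examples} classifies several natural hypotheses.

\begin{table}[h]
\centering\small
\caption{Does every instance have a sound and complete monitor?}
\label{tab:examples}
\smallskip
\begin{tabular}{@{}lllc@{}}
\toprule
Gap & Feature space & Noise assumed & Answer\\
\midrule
any continuous function & compact & no & yes\\
$h+h'\,\one\{p=0\}$, $p$ an unknown polynomial
 & compact subset of $\RR^k$ & no & yes\\
$\frac12-\one\{z\ge\theta\}$, $\theta\in(0,1)$ & $\RR$ & no & no\\
$\frac12-\one\{z\ge\theta\}$, $\theta\in(0,1)$ & $\RR$ & yes & yes\\
any Borel function with bounded support & $\RR^d$ & yes & yes\\
$\frac12-\one\{z_2\ge\theta z_1\}$, $\theta\in(0,1)$ & $\RR^2$ & yes & no\\
$\cos(\theta z)$, $\theta\in[1,2]$ & $\RR$ & either & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Spatial regularity}
Continuous gaps on a compact space are separable in the uniform norm, hence
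thin. On an unbounded space, even a known Lipschitz constant is not enough.
For distinct $\theta,\theta'\in[1,2]$, the function
$\cos\theta z-\cos\theta'z$ has mean square $1$ and is bounded by $2$. Its
mean absolute value is therefore at least $1/2$, so this family is not thin.

\paragraph{Unknown guards}
Inequality guards with an unknown real constant contain a threshold.
Equality guards are different. Let $h,h'$ be continuous and bounded by
$1/2$, and let $D$ be countable. Consider evaluation functionals on the
polynomials of degree at most $\deg p$. Finitely many points of
$D\cap\{p=0\}$ span the functionals of all its points, and a point of $D$ is
a zero of $p$ exactly when its functional lies in that span. Thus there are
only countably many sets $D\cap\{p=0\}$, and the family is thin. It is not
separable in the uniform norm when the feature space is uncountable.

\paragraph{Process noise}
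With noise in every feature, there is only one countable set of cells to
check. The Borel gaps with bounded support are separable on it. Predictors
that follow a fixed dense sequence then satisfy Lemma~\ref{lem:predict}
directly, so no parametrisation is needed. The same argument shows that
noise removes the obstruction of Example~\ref{ex:search}. Noise does not
help with an unknown slope, because half-planes with different slopes
disagree on an entire cell.

\section{Related work}

The monitoring problem, the betting scheme and the
guarantee~\eqref{eq:sound} are due to \citet{source}, who build on testing
by betting \citep{savi}. \citet{cao} give a betting monitor for learned
barrier certificates and couple it with a predefined intervention.
\citet{kurecka} monitor robust Markov models, and \citet{yu} use monitors to
repair certificates of deterministic systems. \citet{ramdas} characterises
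power-one testing for i.i.d.\ data by countably many finite-block tests, and
\citet{sethi} obtain optimal sequential tests for finite Markov chains.
Those settings provide repeated samples from the same laws, which our
deployments need not do. We know of no earlier necessary and sufficient
condition for complete monitoring or repair of certificates.

Our prediction lemma draws on online learning with noise-free labels.
\citet{bousquet} characterise learning with finitely many mistakes by
infinite games, and we use their measurability theorem. \citet{lu} studies
the case of a target fixed in advance, proves a necessary condition in terms
of trees, and conjectures that it is sufficient. We handle a fixed target by
the unfolding technique of descriptive set theory \citep[\S21]{kechris}.
Indexing experts by mistake times follows \citet{bendavid}. That noise in
the features makes online learning easier is the theme of smoothed analysis
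\citep{haghtalab}.

Separability on countable sets appears in the theory of Radon--Nikod\'ym
compacta \citep{namioka}. Our two obstructions resemble two of the
prototypes of Rosenthal compacta \citep{todorcevic,adk}, and we obtain them
from the partition theorem of \citet{blass}. Cycling through candidate
controllers until one is no longer refuted is a classical idea in adaptive
control \citep{martensson,safonov}. Here the correct candidate depends on
the run that the supervisor itself produces, and~\eqref{eq:sound} is what
allows us to handle this.

\section{Conclusion}

For bounded scores in discrete time, thinness of a Borel hypothesis decides
whether all certificates can be monitored completely. When no noise is
assumed, it also decides whether alarms suffice to repair every repairable
deployment, and it fails only through thresholds and passwords. A particular
certificate may still be monitorable under a hypothesis that is not thin.
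Characterising individual instances, and identifying the thin hypotheses
that have efficient monitors, remain open.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs
have not been machine-checked.

\begin{thebibliography}{99}\small
\bibitem[Abate et al.(2024)]{abate}
A.~Abate, M.~Giacobbe, and D.~Roy. Stochastic omega-regular verification
and control with supermartingales. In \emph{CAV}, 2024.
\bibitem[Argyros et al.(2008)]{adk}
S.~A. Argyros, P.~Dodos, and V.~Kanellopoulos. A classification of
separable Rosenthal compacta and its applications.
\emph{Dissertationes Mathematicae}, 449, 2008.
\bibitem[Ben-David et al.(2009)]{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning.
In \emph{COLT}, 2009.
\bibitem[Blass(1981)]{blass}
A.~Blass. A partition theorem for perfect sets.
\emph{Proc.\ Amer.\ Math.\ Soc.}, 82:271--277, 1981.
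\bibitem[Bousquet et al.(2021)]{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning. In \emph{STOC}, 2021. arXiv:2011.04483.
\bibitem[Cao et al.(2026)]{cao}
Z.~Cao, T.~Wu, W.~Cui, L.~Ong, and B.~Xue. Anytime-valid runtime
monitoring of learned barrier certificates. arXiv:2610.27726, 2026.
\bibitem[Chakarov and Sankaranarayanan(2013)]{chakarov}
A.~Chakarov and S.~Sankaranarayanan. Probabilistic program analysis with
martingales. In \emph{CAV}, 2013.
\bibitem[Giacobbe et al.(2026)]{source}
M.~Giacobbe, T.~A. Henzinger, K.~Kueffner, E.~Yu, and
\DJ.~\v{Z}ikeli\'c. Runtime monitoring of supermartingale certificates.
arXiv:2610.19701, 2026.
\bibitem[Haghtalab et al.(2021)]{haghtalab}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with
adaptive adversaries. In \emph{FOCS}, 2021.
\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
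\bibitem[Kure\v{c}ka et al.(2026)]{kurecka}
M.~Kure\v{c}ka, R.~Andriushchenko, M.~\v{C}e\v{s}ka, N.~Paoletti, and
P.~Novotn\'y. Anytime-valid monitoring of robust stochastic models.
arXiv:2610.26193, 2026.
\bibitem[Lu(2024)]{lu}
Z.~Lu. When is inductive inference possible? In \emph{NeurIPS}, 2024.
arXiv:2312.00170.
\bibitem[M{\aa}rtensson(1985)]{martensson}
B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a
priori information for adaptive stabilization.
\emph{Systems \& Control Letters}, 6:87--91, 1985.
\bibitem[Namioka(1987)]{namioka}
I.~Namioka. Radon--Nikod\'ym compact spaces and fragmentability.
\emph{Mathematika}, 34:258--281, 1987.
\bibitem[Prajna et al.(2007)]{prajna}
S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and
stochastic safety verification using barrier certificates.
\emph{IEEE Trans.\ Automat.\ Control}, 52:1415--1428, 2007.
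\bibitem[Ramdas(2026)]{ramdas}
A.~Ramdas. A complete characterization of sequential testability and change
detectability in i.i.d.\ models. arXiv:2609.05752, 2026.
\bibitem[Ramdas et al.(2023)]{savi}
A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer. Game-theoretic statistics
and safe anytime-valid inference. \emph{Statistical Science}, 38:576--601,
2023.
\bibitem[Safonov and Tsao(1997)]{safonov}
M.~G. Safonov and T.-C. Tsao. The unfalsified control concept and learning.
\emph{IEEE Trans.\ Automat.\ Control}, 42:843--847, 1997.
\bibitem[Sethi et al.(2026)]{sethi}
A.~Sethi, K.~S. Sagar, S.~Agrawal, D.~Basu, and P.~N. Karthik.
Asymptotically optimal sequential testing with Markovian data.
arXiv:2602.17587, 2026.
\bibitem[Todor\v{c}evi\'c(1999)]{todorcevic}
S.~Todor\v{c}evi\'c. Compact subsets of the first Baire class.
\emph{J.\ Amer.\ Math.\ Soc.}, 12:1179--1212, 1999.
\bibitem[Yu et al.(2025)]{yu}
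E.~Yu, \DJ.~\v{Z}ikeli\'c, and T.~A. Henzinger. Neural control and
certificate repair via runtime monitoring. In \emph{AAAI}, 2025.
\end{thebibliography}

\appendix

\section{Prediction}

\paragraph{Measurable strategies.}
We use Theorem~B.1 of \citet{bousquet}. Two players alternate forever, the
first choosing from a Polish space and the second from a countable set.
Suppose that the set of plays won by the second player is coanalytic, and
that each such play has a finite prefix all of whose extensions the second
player wins. Then one of the players has a universally measurable winning
strategy.

We also note that $(\theta,c)\mapsto\Gamma_\theta(c)$ is Borel. Indeed, its
distance to each fixed element of $L^1$ is Borel by Fubini's theorem, and
$L^1$ is separable.

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
It suffices to treat one $\alpha>0$ and take the union over
$\alpha=1,1/2,1/3,\dots$ Composing with a Borel surjection, we may assume
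$\Theta=\NN^\NN$.

\emph{Step 1: We define a game.}
Give $E$ the discrete topology. The set of $(\theta,c,e)$ with
$\|\Gamma_\theta(c)-e\|_1>\alpha$ is Borel. It is therefore the projection
of a closed set $F\subseteq\Theta\times\cC\times E\times\NN^\NN$. We call
the last coordinate a \emph{witness}.

A sequence $\kappa=(\kappa_t)_{t\ge1}$ of natural numbers encodes a
parameter $\theta$ and witnesses $\omega_1,\omega_2,\dots$ The odd positions
hold the digits of $\theta$, and the odd multiples of $2^i$ hold the digits
of $\omega_i$. Decoding is continuous, and digit $t$ belongs either to
$\theta$ or to some $\omega_i$ with $i<t$.

In round $t\ge1$, Environment plays $(c_t,\kappa_t)\in\cC\times\NN$ and
Learner answers with $e_t\in E$. The position after $t$ rounds is
\emph{live} if some extension of $\kappa_1,\dots,\kappa_t$ decodes to
$\theta,\omega_1,\omega_2,\dots$ with $(\theta,c_i,e_i,\omega_i)\in F$ for
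all $i\le t$. Learner wins if some position is not live. The live positions
of each length form an analytic set, so the cited theorem applies.

\emph{Step 2: Environment has no winning strategy.}
Suppose it has one. Its moves are determined by finite sequences from $E$,
so the cells it can play form a countable set $D$. By thinness, there is a
sequence $(g_{\theta_t})_{t\ge1}$ that is dense in $\cG$ for $\|\cdot\|_D$.
Let Learner choose $e_t$ with
$\|e_t-\Gamma_{\theta_t}(c_t)\|_1\le\alpha/2$.

All positions of this play are live. The extensions that show this converge
to the sequence $\kappa$ that was played. Since $F$ is closed, $\kappa$
decodes to a parameter $\theta$ with
$\|\Gamma_\theta(c_t)-e_t\|_1>\alpha$ for every $t$. Hence
$\|g_\theta-g_{\theta_t}\|_D>\alpha/2$ for every $t$, which contradicts
density. Thus Learner has a universally measurable winning strategy
$\sigma$.

\emph{Step 3: We define the predictors.}
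A predictor is specified by $t\ge0$, indices $0\le n_1<\dots<n_t$ and digits
$\kappa_1,\dots,\kappa_{t+1}$. Put $n_0\coloneqq-1$. For $n\le n_t$, it
outputs $0$. For $n>n_t$, it outputs the answer of $\sigma$ to the last of
the moves
\[
 (c_{n_1},\kappa_1),\ \dots,\ (c_{n_t},\kappa_t),\ (c_n,\kappa_{t+1}).
\]
There are countably many predictors. They are universally measurable,
because this class of maps is closed under composition.

\emph{Step 4: One predictor is eventually accurate.}
Fix $\theta$ and $(c_n)$. Suppose that we have chosen indices
$n_1<\dots<n_t$ and witnesses $\omega_1,\dots,\omega_t$ such that
$(\theta,c_{n_i},e_i,\omega_i)\in F$ for $i\le t$. Here $e_i$ are the answers
of $\sigma$ when the digits played are those of the code of
$\theta,\omega_1,\omega_2,\dots$ The digits $\kappa_1,\dots,\kappa_{t+1}$ are
already determined, so they specify a predictor.

If this predictor has error at most $\alpha$ for all $n>n_t$, we stop.
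Otherwise, let $n_{t+1}>n_t$ be an index with larger error, and choose a
witness $\omega_{t+1}$ for it. This extends the play by one round, and the
new position is live. Since $\sigma$ wins, the construction must stop.
\end{proof}

\section{Power}

We use two forms of the strong law for bounded martingale differences
$\xi_k$. Almost surely, $\sum_{k<n}\xi_k=o(n)$. If each step is selected or
not before $\xi_k$ is observed, and $T_n$ counts the selected steps before
$n$, then the sum over the selected steps is $o(T_n)$ almost surely on
$\{T_n\to\infty\}$. Since there are countably many experts, these statements
hold for all of them simultaneously. An expert may therefore be chosen in
hindsight.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The total wealth is at least a positive constant times the wealth $G_n$ of
any one expert.

\emph{Step 1: We prove (a).}
Define
\[
 \ell(\lambda,w)\coloneqq\frac{1+w}{2}\log(1+\lambda)
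 +\frac{1-w}{2}\log(1-\lambda).
\]
By concavity, $\log(1+\lambda w)\ge\ell(\lambda,w)$ for $|w|\le1$. On
$[0,1-r]\times[-1,1]$, the function $\ell$ is bounded, affine and
nondecreasing in $w$, and $1/r$-Lipschitz in $\lambda$. For the first expert
in~\eqref{eq:stakes}, the strong law gives
\[
 \log G_n\ge\sum_{k<n}\ell(\lambda_k,\mu_k)-o(n).
\]
Put $\lambda^\circ\coloneqq\min\{\mu^+,1-r\}$. Then
$\ell(\lambda^\circ,\mu)=I(\mu)$ for $\mu\le1-r$, and
$\ell(\lambda^\circ,\mu)\ge I(1-r)$ otherwise. Consequently,
\[
 \ell(\lambda_k,\mu_k)\ge I(\mu_k)-\bigl(I(1)-I(1-r)\bigr)
 -|m^\pi_k-\mu_k|/r .
\]
Choosing first $r$ and then $\pi$ makes the long-run average of the two
error terms arbitrarily small.

\emph{Step 2: We prove (b).}
Choose a rational $r\in[\eps/5,\eps/4]$, and $\pi$ with
$|m^\pi_n-\mu_n|\le r$ for all large $n$. The second expert
in~\eqref{eq:stakes} selects the steps with $m^\pi_n\ge3r$. With finitely
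many exceptions, every selected step has $\mu_n\ge2r$, and every step with
$\mu_n\ge\eps$ is selected. On a selected step,
\[
 \log(1+rW_n)\ge rW_n-r^2=(r\mu_n-r^2)+r(W_n-\mu_n).
\]
The strong law gives $\log G_n\ge r^2T_n/2-C'$ for all $n$ and some finite
$C'$. This also holds if $T_n$ is bounded. Finally,
$T_n\ge N_n(\eps)-O(1)$ and $r^2/2\ge\eps^2/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
Let $c_n\coloneqq(V_n,\lfloor U_n\rfloor)$, with the floor taken
coordinatewise. For $\pi\in\cP$, let $\hat g^\pi_n$ be the value of
$\pi_n(c_0,\dots,c_n)$ at $U_n-\lfloor U_n\rfloor$. We use the
stakes~\eqref{eq:stakes} with
\[
 m^\pi_n\coloneqq\one_\cS(X_n)\,
 \frac{\Delta(X_n)+\hat g^\pi_n-l(X_n)}{B(X_n)}.
\]
Fix a deployment with gap $g_\theta$. By (H1) and $B\ge1$, we have
$|m^\pi_n-\mu_n|\le|\hat g^\pi_n-g_\theta(V_n,U_n)|$. If $d=0$,
Lemma~\ref{lem:predict} gives both hypotheses of Lemma~\ref{lem:growth}.

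Suppose that $d\ge1$. Fix $\alpha>0$, $L\ge1$ and $\pi$, and put
\[
 \xi_n\coloneqq|\hat g^\pi_n-g_\theta(V_n,U_n)|\;
 \one\{\|\pi_n(c_0,\dots,c_n)-\Gamma_\theta(c_n)\|_1\le\alpha\}\le2 .
\]
Condition on $\cF_{n-1}$ and $V_n$. This determines the output of $\pi_n$
for each possible value of $\lfloor U_n\rfloor$. At most $(2L+2)^d$ unit
cubes meet the ball of radius $L$ around the conditional mean of $U_n$. By
the density bound, each contributes at most $K\alpha$ to the conditional
mean of $\xi_n$. By Chebyshev's inequality, $U_n$ lies outside this ball
with probability at most $K/L^2$. The strong law therefore gives
\[
 \limsup_n\frac1n\sum_{k<n}\xi_k\le(2L+2)^dK\alpha+2K/L^2
 \quad\text{almost surely}.
\]
By Lemma~\ref{lem:predict}, on every run there is a $\pi$ for which the
indicator equals one for all large $n$. Taking $L$ large and then $\alpha$
small, along countable sequences, gives the hypothesis of
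Lemma~\ref{lem:growth}(a).

On a persistently violating run, $I(\mu)\ge(\mu^+)^2/2$ and the
Cauchy--Schwarz inequality give $\limsup_n n^{-1}\sum_{k<n}I(\mu_k)>0$. The
wealth is then unbounded by~\eqref{eq:rate}, which proves completeness.
Soundness is~\eqref{eq:sound}.
\end{proof}

\section{Masking}

\paragraph{Trees.}
A hypothesis that is not thin lets the environment ask infinitely many
binary questions, each of which reveals almost nothing about later answers.

\begin{lemma}\label{lem:tree}
If $\cG$ is not thin, there are $\eps\in(0,1]$, a Borel map
$\beta\mapsto\theta_\beta$ on $\{0,1\}^\NN$, and, for each binary word $s$,
a cell $c_s=(v_s,k_s)$ and Borel functions
$h_{s0},h_{s1}\colon[0,1)^d\to[-1,1]$, such that
\begin{equation}\label{eq:tree}
 \|h_{s1}-h_{s0}\|_1>\eps,\qquad
 \|\Gamma_{\theta_\beta}(c_s)-h_{si}\|_1\le\frac{\eps\,2^{-|s|}}{20}
 \quad\text{whenever }si\prec\beta .
\end{equation}
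Write $\bar h_s\coloneqq(h_{s0}+h_{s1})/2$. If $d=0$, we may also assume
that $h_{s0}<h_{s1}$ and $\bar h_s\in[l_0-\eps/8,l_0]$ for all $s$, with a
constant $l_0\in[-1,1]$.
\end{lemma}

\begin{proof}
Let $\cG$ be non-separable for $\|\cdot\|_D$, with $D$ countable. Then there
are $\eps\in(0,1]$ and an uncountable $T\subseteq\Theta$ whose gaps are at
pairwise distance greater than $\eps$. Give $\Theta$ a Polish topology that
generates its Borel sets and makes $\theta\mapsto\Gamma_\theta(c)$
continuous for all $c\in D$ \citep[\S13]{kechris}. Fix a complete metric for
it. After deleting countably many points, we may assume that every open set
that meets $T$ meets it in uncountably many points.

We construct open sets $O_s$ that meet $T$, starting from $\Theta$. Given
$O_s$, choose distinct $\vartheta_0,\vartheta_1\in O_s\cap T$, and
$c_s\in D$ such that the functions $h_{si}\coloneqq\Gamma_{\vartheta_i}(c_s)$
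are at distance greater than $\eps$. If $d=0$, order them so that
$h_{s0}<h_{s1}$. Let $O_{si}$ be an open neighbourhood of $\vartheta_i$ with
closure in $O_s$ and diameter at most $2^{-|s|}$, on which
$\|\Gamma_\theta(c_s)-h_{si}\|_1\le\eps2^{-|s|}/20$. Let $\theta_\beta$ be
the unique point of $\bigcap_{s\prec\beta}O_s$. It depends continuously on
$\beta$, and~\eqref{eq:tree} holds.

For $d=0$, cover $[-1,1]$ by finitely many intervals $[l_0-\eps/8,l_0]$ with
$l_0\in[-1,1]$, and colour $s$ by one that contains $\bar h_s$. Some colour
occurs above every extension of some word. Otherwise, we could pass to
extensions that exclude the colours one after another. We can therefore
choose words $t(s)$ of one colour such that $t(si)$ extends $t(s)i$. Since
$|t(s)|\ge|s|$, the subtree on these words still satisfies~\eqref{eq:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
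\emph{Step 1: We define the instance and the deployments.}
Take the tree of Lemma~\ref{lem:tree}. States are triples
$x=(s,u,y)\in\{0,1\}^*\times[0,1)^d\times\ZZ$. Set $\cS=\cX$, $f(x)=y$,
$\Delta=0$, $B=2$ and $\phi(x)=(v_s,k_s+u)$. The allowance is
$l(x)=\bar h_s(u)$ if $d\ge1$, and $l=l_0$ if $d=0$.

Fix a word $s_0$ with $2^{-|s_0|}\le\eta$, and let $\beta$ be a uniformly
random extension of $s_0$. Deployment $\beta$ starts at $(s_0,u,0)$ with $u$
uniform. From $(s,u,y)$ with $si\prec\beta$, it moves to $(si,u',y\pm1)$.
Here $u'$ is a fresh uniform point, and the sign is positive with
probability $(1+g_{\theta_\beta}(\phi(x)))/2$. The kernel at unreachable
states is irrelevant. Conditions (H1) and (H2) hold, and $|W_n|\le1$.

\emph{Step 2: The violations are persistent.}
Let $i$ be the bit appended at step $n$ from the state $(s,u,y)$. If $d=0$
and $i=1$, then
\[
 \mu_n\ge\frac12\Bigl(\frac\eps2-\frac\eps8-\frac\eps{20}\Bigr)
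 \ge\frac\eps8 .
\]
Almost surely, this occurs with frequency $1/2$.

If $d\ge1$, put $\mu^*_n\coloneqq(h_{si}(u)-\bar h_s(u))/2$. Given $s$ and
the earlier uniform points, $i$ is fair and $u$ is uniform and independent
of $i$. Hence $(\mu_n^*)^+$ has conditional mean
$\|h_{s1}-h_{s0}\|_1/8>\eps/8$. By~\eqref{eq:tree},
$\sum_n\EE|\mu_n-\mu_n^*|<\infty$. The strong law now gives the claim, and
$\rho=\eps/16$ works in both cases.

\emph{Step 3: The run is close to that of a valid process.}
Modify the deployment by replacing $g_{\theta_\beta}(\phi(x))$ with
$h_{si}(u)$. After averaging over $\beta$, the modified process is Markov.
At each step, it draws a fair bit $i$ and then moves $y$ with mean
$h_{si}(u)$. Its drift is $\bar h_s(u)\le l(x)$, so it is valid.

Couple the two processes using the same $\beta$ and the same uniform points.
By~\eqref{eq:tree}, the signs at the word $s$ can be made to differ with
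probability at most $\eps2^{-|s|}/40$. The entire runs therefore differ with
probability at most $2^{-|s_0|}\le\eta$.
\end{proof}

\paragraph{Obstructions.}
We use the case of triples in the theorem of \citet{blass}. If the
three-element subsets of a perfect set of reals are partitioned into
finitely many Borel classes, then the triples of some nonempty perfect
subset lie in at most two classes. We identify $\{0,1\}^\NN$, ordered
lexicographically, with the middle-thirds Cantor set. A branch is
\emph{left} or \emph{right} of a word if it is below or above all of its
infinite extensions.

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
A threshold or a password gives uncountably many gaps at pairwise distance
at least $b-a$ on a countable set. Thus it rules out thinness. Conversely,
suppose that $\cG$ is not thin, and take the tree of Lemma~\ref{lem:tree}.
Write $g_\beta$ for $g_{\theta_\beta}$.

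\emph{Step 1: We make the tree homogeneous.}
Cover $[-1,1]$ by finitely many consecutive half-open \emph{bins} of length
$\eps/10$. For $\beta_1<\beta_2<\beta_3$, consider the longest common prefix
of $\beta_1,\beta_2$ and that of $\beta_2,\beta_3$. One of them, say $t$, is
strictly longer. The triple has type~1 if $t$ belongs to $\beta_2,\beta_3$,
and type~2 otherwise. Colour it by its type and by the bins of
$g_{\beta_1}(v_t)$, $g_{\beta_2}(v_t)$ and $g_{\beta_3}(v_t)$.

This colouring is Borel, and every nonempty perfect set contains triples of
both types. Blass's theorem therefore gives a perfect set $Q$ on which each
type has a single colour. Let $(H_L,H_0,H_1)$ be the bins of type~1, and let
$H_R$ be the last bin of type~2.

Call $t$ \emph{splitting} if both $t0$ and $t1$ extend to points of $Q$. Fix
a splitting word $t_0$ that has points of $Q$ on both sides. Let $t$ be a
splitting word that extends $t_0$, and let $\beta\in Q$. Completing $\beta$
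to a suitable triple in $Q$ shows that
\begin{equation}\label{eq:bins}
 g_\beta(v_t)\in
 \begin{cases}
 H_L&\text{if $\beta$ is left of $t$},\\
 H_i&\text{if $ti\prec\beta$, for $i\in\{0,1\}$},\\
 H_R&\text{if $\beta$ is right of $t$}.
 \end{cases}
\end{equation}
The splitting words above $t_0$ form an order-preserving copy of the full
binary tree. After relabelling, \eqref{eq:bins} holds for all words $t$ and
all branches $\beta$. By~\eqref{eq:tree}, $\inf H_1-\sup H_0\ge7\eps/10$.

\emph{Step 2: Distant outer bins give a threshold.}
Suppose that $H_L$ and $H_R$ are neither equal nor adjacent. Let $s^{(2)}$
denote a finite or infinite word $s$ with every bit doubled. To the dyadic
rational $q=0.s1$, assign the feature at the word $s^{(2)}01$. To a
non-dyadic $r=0.\beta$, assign the gap of the branch $\beta^{(2)}$. This
branch is left of $s^{(2)}01$ if $r<q$, and right of it if $r>q$. So the
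value lies in $H_R$ for $q<r$ and in $H_L$ for $q>r$. If $H_R$ lies above
$H_L$, this is a threshold. Otherwise, replace $q,r$ by $1-q,1-r$.

\emph{Step 3: Close outer bins give a password.}
Otherwise, $H\coloneqq H_L\cup H_R$ has diameter at most $\eps/5$. Hence
$\sup H<\inf H_1$ or $\inf H>\sup H_0$. In the first case, put
$a\coloneqq\max\{\sup H,\sup H_0\}$ and $b\coloneqq\inf H_1$.
By~\eqref{eq:bins}, $g_\beta(v_t)\ge b$ if $t1\prec\beta$, and
$g_\beta(v_t)\le a$ otherwise. Encode each bit $i$ by $i1$. To a nonempty
word $s$, assign the feature at its code with the last letter removed. To
$\beta$, assign the gap of its code. The value is then at least $b$ if
$s\prec\beta$, and at most $a$ otherwise. In the second case, the code
$i\mapsto i0$ gives the same pattern in $-\cG$.
\end{proof}

\section{Repair}

\begin{proof}[Proof of Theorem~\ref{thm:repair}(I)]
Apply Lemma~\ref{lem:predict} to the features of each controller. On almost
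every run and for every $\alpha>0$, some guess $\pi$ satisfies
\begin{equation}\label{eq:guess}
 \max_j|m^\pi_n(j)-\mu(X_n,j)|\le\alpha\quad\text{for all large }n.
\end{equation}
In a phase with parameter $\zeta$, the scores $W'_n$ lie in $[-1,1]$ and
have conditional mean $\mu'_n=\one_\cS(X_n)(\mu(X_n,J_n)+\zeta)/2$.

\emph{Step 1: There are finitely many phases.}
Call a phase \emph{spurious} if it ends with an alarm although $\mu'_n\le0$
at all of its steps. Apply~\eqref{eq:sound} conditionally on the history at
the start of phase $i$. This shows that phase $i$ is spurious with
probability at most $2^{-i}$. By the Borel--Cantelli lemma, almost surely
only finitely many phases are spurious.

Consider a run with infinitely many phases. Each phase lasts at least one
step. Choose a rational $\zeta\in(0,\gamma/2]$ and a guess $\pi$ that
satisfies~\eqref{eq:guess} with $\alpha=\gamma/4$. In every sufficiently
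late phase that uses $(\pi,\zeta)$, and at every step with $X_n\in\cS$,
\[
 \mu(X_n,J_n)\le\min_j\mu(X_n,j)+\gamma/2\le-\gamma/2\le-\zeta .
\]
Thus infinitely many phases are spurious, which has probability zero.

\emph{Step 2: There are finitely many violations.}
For each $i$, let the monitor of phase $i$ continue to process the actual
run forever. By~\eqref{eq:guess}, it satisfies the hypothesis of
Lemma~\ref{lem:growth}(b) almost surely on the event that phase $i$ starts.
If this phase is the last, its wealth is bounded. By~\eqref{eq:count}, only
finitely many steps then have $\mu'_n\ge\zeta/2$. Every violation in this
phase is such a step.

\emph{Step 3: We recover the property.}
Let $\Phi$ be a certified long-run property, and fix $N$. Define an
auxiliary policy that follows the supervisor until it would commit a
violation at some time $n\ge N$. From then on, it uses the least $j$ with
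$\mu(x,j)\le0$, which exists by repairability. This policy commits no
violation from time $N$ onwards. Conditioning on the history at time $N$
shows that the suffix of its run almost surely lies in $\Phi$, and hence so
does the whole run. We can couple it with the supervisor so that the runs
coincide whenever the supervisor commits no violation from time $N$
onwards. By Step~2, the union of these events over $N$ has probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}(II)]
\emph{Step 1: We define the instance.}
Take the tree of Lemma~\ref{lem:tree}, and let a tilde denote the bitwise
complement. States are pairs $(s,y)$ of a word and an integer $y\ge0$. Set
$\cS=\{y>0\}$, $f=2y$, $l=-\eps/10$ and $B=3$. States with $y=0$ are
terminal. The two controllers have
\[
 \phi_0=v_s,\quad\Delta_0=\eps/4-\bar h_s,
 \qquad
 \phi_1=v_{\tilde s},\quad\Delta_1=\eps/4-\bar h_{\tilde s}.
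\]
Deployment $\beta$ has gaps $g_{\theta_\beta}$ and
$g_{\theta_{\tilde\beta}}$, and $R=\{(s,y):s\prec\beta\}$. At a state of
$\cS$ with $si\prec\beta$, either controller appends $i$ to $s$. It moves
$y$ by $\pm1$ with the probabilities that give the drift of $f$ required by
(H1). These probabilities exist, since by~\eqref{eq:tree} that drift has
absolute value at most $1/4+1+1/20<2$.

\emph{Step 2: Every deployment is repairable.}
If the next bit of $\beta$ is $i$, then controller $i$ has next bit $0$ on
its own branch. By~\eqref{eq:tree}, its drift is at most
\[
 \frac\eps4-\frac\eps2+\frac\eps{20}=l-\frac\eps{10}.
\]
So the deployment is repairable with $\gamma=\eps/30$. The function $f$ is a
ranking supermartingale for the memoryless policy that selects
controller~$i$.

\emph{Step 3: Every supervisor fails.}
Start at $(s_0,y_0)$, and let $\beta$ be a uniformly random extension of
$s_0$. Modify the system by replacing the two gap values with $h_{si}$ and
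$h_{\tilde s\tilde\imath}$. In the modified system, the next bit is fair and
independent of the history and of the selected controller. The conditional
drift of $f$ is therefore $\eps/4$, whichever controller is selected. Hence
$y$ is a random walk that moves up with probability $1/2+\eps/16$, and it
reaches $0$ with probability $((8-\eps)/(8+\eps))^{y_0}$.

Couple the original and the modified system, using the same $\beta$ and the
same randomness for the supervisor. By~\eqref{eq:tree}, the runs first
differ at the word $s$ with probability at most $\eps2^{-|s|}/80$. The
termination probability, averaged over $\beta$, is thus at most
\[
 \Bigl(\frac{8-\eps}{8+\eps}\Bigr)^{y_0}+2^{-|s_0|}.
\]
For large $y_0$ and $|s_0|$, this is at most $\eta$. Some $\beta$ then has
termination probability at most $\eta$.
\end{proof}

\end{document}
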